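\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bg{\mathbf{g}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\bcero{\mathbf{0}}
\def\buno{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[A universal rate]{A universal rate for constrained optimization through fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the asymptotic behavior of Pedregal's fixed point algorithm on every convex program with real analytic or semialgebraic data and a nonempty compact solution set. No constraint qualification, uniqueness, or existence of multipliers is assumed. However degenerate the program, the error in the cost at the $j$-th iterate is $O(1/j)$, and we identify the coefficient of $1/j$. Each multiplier is asymptotic to a constant times a product of rational powers of $j$, $\log j$, $\log\log j,\dots$ For analytic data the iterates themselves, without averaging, converge to the analytic center of the solution set.
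\end{abstract}

\maketitle

{\bf Key Words.} Multiplier methods, degenerate convex programs, analytic center, iterated logarithms.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25, 32B20.

\section{Introduction}
Consider the mathematical program
\begin{equation}\label{prog}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bg(\bx)\le\bcero,
\end{equation}
where $f:\R^N\to\R$ and the components $g_k$ of $\bg:\R^N\to\R^m$ are convex. We write $f^*$ for its optimal value and $X^*$ for its solution set. Such a program can be degenerate in several ways. It may have many solutions, it may have many Karush--Kuhn--Tucker (KKT) multipliers, or it may have no multiplier at all.

In \cite{Pe}, Pedregal proposed to search for multipliers by iterating a map built from the master function
$$
L(\bx,\by)=f(\bx)+\sum_{k=1}^m H\big(y^{(k)}g_k(\bx)\big),\qquad \by\in\R^m_+=(0,\infty)^m.
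$$
His choice is $H(t)=e^t$. Following the list of requirements in \cite[Section 2]{Pe}, we allow any $H\in C^3(\R)$ with
$$
H>0,\quad H'>0,\quad H''>0,\quad H'(0)=H''(0)=1,\quad H'(t)\to\infty\hbox{ as }t\to\infty .
$$
The condition on $H''(0)$ is only a normalization, since the iterates below do not change when $f$, $\bg$, $H(t)$ are replaced by $\kappa f$, $\kappa\bg$, $\kappa H(t/\kappa)$ with $\kappa>0$. Throughout, products, quotients and scalar functions of vectors are taken componentwise, and a dot denotes the inner product. The algorithm is the following.
\begin{enumerate}
\item Initialization. Choose any $\by_0\in\R^m_+$.
\item Iterative step. For $j=1,2,\dots$:
\begin{enumerate}
\item let $\bx_j$ be any minimizer of $L(\cdot,\by_{j-1})$ over $\R^N$;
\item put $\by_j=\by_{j-1}H'\big(\by_{j-1}\bg(\bx_j)\big)$.
\end{enumerate}
\end{enumerate}
There is no penalty parameter to tune, because each multiplier serves as its own.

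The expectation expressed in \cite{Pe} is that this procedure finds a solution whenever there is one, even where the KKT conditions fail. We prove this for analytic convex programs. We also find which solution is selected, and we show that the order $1/j$ of convergence survives every kind of degeneracy.

To state the result, let
$$
D(\by)=f^*-\inf_{\bx\in\R^N}\big(f(\bx)+\by\cdot\bg(\bx)\big)
$$
be the dual gap. It is nonnegative for $\by\ge\bcero$, and its zeros there are the KKT multipliers. Put $\log_1=\log$ and $\log_{i+1}=\log\circ\log_i$.

\begin{definition}
Let $I$ be the set of indices $k$ such that $g_k$ does not vanish identically on $X^*$. An analytic center of $X^*$ is a maximizer over $X^*$ of $\sum_{k\in I}\log(-g_k(\bx))$.
\end{definition}

\begin{theorem}\label{main}
Assume that:
\begin{enumerate}
\item $f,g_1,\dots,g_m$ are convex;
\item either they are all real analytic on $\R^N$, or they are all semialgebraic (and possibly nonsmooth);
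\item the solution set $X^*$ is nonempty and bounded.
\end{enumerate}
Then every run of the algorithm has the following properties.
\begin{enumerate}
\item[(a)] There are $0\le r\le m$, pairwise orthogonal nonzero vectors $\alpha_1,\dots,\alpha_r\in\Q^m$, and $c\in\R^m$, such that
\begin{equation}\label{expansion}
\log\by_j=\alpha_1\log j+\alpha_2\log\log j+\dots+\alpha_r\log_r j+c+o(1).
\end{equation}
\item[(b)] Put $\alpha=\alpha_1$, or $\alpha=0$ if $r=0$. Then
$$
j\,\by_j\bg(\bx_j)\to\alpha,\qquad jD(\by_j)\to|\alpha|^2,\qquad
j\big(f(\bx_j)-f^*\big)\to-\sum_{k=1}^m\alpha^{(k)}\big(1+\alpha^{(k)}\big).
$$
Moreover, $\max_kg_k(\bx_j)\le(\log j)^A/j$ for some $A$ and all large $j$.
\item[(c)] We have $\dist(\bx_j,X^*)\to0$. Each $g_k(\bx_j)$ has a limit, which is negative exactly when $k\in I$. For analytic data, $X^*$ has a unique analytic center, and $\bx_j$ converges to it.
\item[(d)] If $\bg(\bx)<\bcero$ for some $\bx$, then $\by_j$ converges to a KKT multiplier, and $\alpha$ depends only on the program:
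$$
\alpha^{(k)}=-\lim_{\eps\downarrow0}\frac{\log M_k(\eps)}{\log\eps},\qquad M_k(\eps)=\max\{y^{(k)}:\by\ge\bcero,\ D(\by)\le\eps\}.
$$
\end{enumerate}
\end{theorem}

For a feasible program, hypothesis (3) is equivalent to the coercivity of $L(\cdot,\by)$ assumed in \cite{Pe}. For a feasible analytic program it is even necessary for the first step of the algorithm to be defined, once variables on which the data do not depend are discarded (Section \ref{multiple}). Affine equality constraints, written as pairs of inequalities, are allowed.

Section \ref{examples} contains two complements. Arbitrarily long expansions \eqref{expansion} occur already with convex quadratic constraints. And the rate in (b) is peculiar to Pedregal's rule: if the penalty parameter is any other power of the multiplier, it fails on a polynomial program in one variable. Our estimates are asymptotic and concern exact minimization. We claim nothing for nonconvex data, or for data that are merely smooth.

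The proof has three stages. First, $\log\by_j$ is shown to follow, up to small errors, the gradient flow of $D$ in logarithmic coordinates. This flow need not be that of a convex function, and its trajectories typically go to infinity. Second, we prove an expansion for all such approximate trajectories, by subtracting one logarithm at a time. Third, convexity turns the expansion into information on single increments, and so on $\bx_j$.

We end with earlier work. Theorem 1.2 of \cite{Pe} asserts convergence, without a rate, for well-balanced programs, that is, those in which minimizers of $L(\cdot,\by)$ are feasible for all large $\by$. This leaves out equality constraints, and problems as simple as minimizing $x$ subject to $x^2\le0$. For several constraints, the argument given there freezes one multiplier at a time and does not control their simultaneous update. We do not rely on it.

For the classical exponential method of multipliers and its Bregman relatives, the general primal theory concerns averages of the iterates; see \cite{TB} and, recently, \cite{La}. For linear programs more is known \cite{CFIM}. The analytic center appears as the limit of the dual estimates along affine scaling trajectories of linear programs \cite{AM}, and analyticity was used to prove convergence of central paths in \cite{MZ}. Without multipliers, the rate of the classical augmented Lagrangian method deteriorates with the order of contact of the constraints \cite[Example 4.8]{Ess}. On the dual side, a close relative of the algorithm is the proximal method with a logarithmic barrier, for which the sharp worst-case rate $\log j/j$ in value is established in \cite{DMT}. Bounded iterates of the entropic gradient method converge for subanalytic objectives \cite{CS}.

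Iterated logarithms, with a bounded remainder, were discovered by Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP} for flows on quiver representations, and by Soudry et al.\ \cite{So} for linear classification. Both exploit the explicit form of the potential, which is not available here. For gradient flows of general definable potentials, convergence of the direction at infinity is proved in \cite{DJK}. Our use of an almost monotone quotient in Section \ref{asym} is inspired by the proof of Thom's gradient conjecture \cite{KMP}.

\section{A dual perspective on the update rule}\label{dual}
This section uses only hypotheses (1) and (3). In inequalities, $C$ and $c$ denote positive constants that may depend on the run and change from line to line.

The algorithm is well defined. Indeed, if $L(\cdot,\by)$ were not coercive, it would be bounded above on a ray issuing from a point of $X^*$. As $H>0$, the function $f$ would be nonincreasing on that ray. So would every $g_k$, because otherwise $H(y^{(k)}g_k)$ grows superlinearly. The ray would then lie in $X^*$, against (3). Conversely, feasibility and coercivity imply (3), since $L\le f+mH(0)$ on the feasible set.

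The convex function $\max(0,f-f^*,g_1,\dots,g_m)$ has the compact zero set $X^*$. Therefore
\begin{equation}\label{growth}
|\bx|\le C\big(1+\max(0,f(\bx)-f^*,g_1(\bx),\dots,g_m(\bx))\big).
\end{equation}

For $j\ge1$, set
$$
u_j=\log\by_j-\log\by_{j-1},\qquad v_j=-\by_j\bg(\bx_j),\qquad D_j=D(\by_j).
$$
As in every multiplier method, $\bx_j$ minimizes $f+\by_j\cdot\bg$. To see this, fix $\bx$ and note that the function
$$
\lambda\mapsto(1-\lambda)f(\bx_j)+\lambda f(\bx)+\sum_kH\Big(y_{j-1}^{(k)}\big[(1-\lambda)g_k(\bx_j)+\lambda g_k(\bx)\big]\Big)
$$
majorizes $L(\cdot,\by_{j-1})$ along the segment from $\bx_j$ to $\bx$, with equality at $\lambda=0$. Its derivative at $0$ is thus nonnegative, which is the claim. Consequently
\begin{gather}
f(\bx_j)=f^*-D_j+v_j\cdot\buno,\label{value}\\
D(\by)\ge D_j+v_j\cdot(\by/\by_j-\buno)\quad\hbox{for all }\by.\label{subgr}
\end{gather}

\begin{lemma}\label{steps}
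The sequence $D_j$ is nonincreasing, $\sum_j|u_j|^2<\infty$, and $v_j=-u_j+O(|u_j|^2)$. For large $j$,
\begin{gather}
(1-C|u_j|)|u_j|^2\le D_{j-1}-D_j\le(1+C|u_{j-1}|+C|u_j|)\,|u_{j-1}||u_j|,\label{twosided}\\
|u_j|\le(1+C|u_{j-1}|)\,|u_{j-1}|.\label{speed}
\end{gather}
\end{lemma}
\begin{proof}
Put $a_j=\by_{j-1}\bg(\bx_j)$, so that $e^{u_j}=H'(a_j)$ and $v_j=-a_je^{u_j}$. Applying \eqref{subgr} at the indices $j$ and $j-1$ gives, for $j\ge2$,
$$
a_j\cdot(H'(a_j)-\buno)\le D_{j-1}-D_j\le-v_{j-1}\cdot(e^{u_j}-\buno).
$$
The function $t(H'(t)-1)$ increases with $|t|$ on each half-line, and equals $t^2+O(|t|^3)$ near $0$. Since $D_j\ge0$, it follows that $\sum|a_j|^2<\infty$. Taylor's formula gives $u_j=a_j+O(|a_j|^2)$, the estimate for $v_j$, and \eqref{twosided}. From \eqref{twosided} we get first $|u_j|\le2|u_{j-1}|$, and then \eqref{speed}.
\end{proof}

The next proof uses averages in the manner of \cite{TB}, with $1/\by_j$ in the role played there by $\log\by_j$.

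\begin{lemma}\label{gap}
We have $y_j^{(k)}\ge c/j$ for all $k$, and $D_j\to0$. With $E_j=\sum_{i\ge j}|u_i|^2$,
\begin{equation}\label{energy}
D_j=E_j+O\big(|u_j|^2+E_j^{3/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $w_j=1/\by_j$. Then
$$
w_j-w_{j-1}=w_{j-1}(e^{-u_j}-\buno)=-\bg(\bx_j)+O(|w_{j-1}||u_j|^2).
$$
Write $R_J=\sum_{j\le J}|w_{j-1}||u_j|^2$ and $\overline\bx_J=J^{-1}\sum_{j\le J}\bx_j$. By convexity and \eqref{value},
\begin{equation}\label{avg}
J\bg(\overline\bx_J)\le w_0-w_J+CR_J\buno,\qquad \limsup_Jf(\overline\bx_J)\le f^*-\lim_jD_j.
\end{equation}
Now \eqref{growth} yields $|\overline\bx_J|\le C(1+R_J/J)$. Each $g_k$ has an affine minorant, so \eqref{avg} gives $|w_J|\le C(J+R_J)$. Thus $b_J=|w_J|/(J+1)$ satisfies
$$
b_J\le C+C\sum_{j\le J}b_{j-1}|u_j|^2,
$$
and is bounded by the discrete Gronwall lemma. This is the first claim. It implies $R_J/J\to0$. Hence $\overline\bx_J$ is bounded and its cluster points are feasible, and \eqref{avg} forces $\lim D_j=0$.

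Finally, sum \eqref{twosided} over the indices $i>j$. Since $|u_i|\le E_j^{1/2}$ for $i\ge j$, the Cauchy--Schwarz inequality gives
$(1-CE_j^{1/2})E_{j+1}\le D_j\le(1+CE_j^{1/2})E_j$.
\end{proof}

\section{Some preliminaries on subanalytic sets}
We call a set or map \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and maps, and the restrictions of analytic functions to closed balls inside their domains. We use the following standard facts \cite{DM}.
\begin{enumerate}
\item The class is closed under first-order definitions, and a definable family of nonempty sets has a definable selection.
\item A definable function of one variable is $C^1$ and monotone on each interval left after removing finitely many points. The number of points and intervals is uniformly bounded in a definable family.
\item A definable function of one variable grows at most polynomially at infinity.
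\end{enumerate}
We also need the preparation theorem \cite{Pa,LR}, in this weak form. If $\phi(z',z_n)$ is a definable function on $\R^n$, there is a finite definable partition of $\R^n$ on each piece of which
$$
\phi=a(z')\,|z_n-b(z')|^\lambda\,U(z),
$$
where $a,b$ are definable, $\lambda\in\Q$, and $U$ lies between two positive constants.

A \emph{slab} is a set $\{z\in\R^n_+:|w\cdot\log z|\le C\}$ with $w\in\Q^n\setminus\{0\}$.

\begin{lemma}\label{monomial}
Let $\phi:\R^n_+\to\R$ be definable. There are finitely many slabs, finitely many vectors $w\in\Q^n$, and a constant $C$, such that at each $z$ outside the slabs either $\phi(z)=0$, or $\big|\log|\phi(z)|-w\cdot\log z\big|\le C$ for one of these $w$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Prepare $\phi$, and apply the induction hypothesis to the functions $a$ and $b$. For each vector $w$ attached to $b$, add the slab $|\log z_n-w\cdot\log z'|\le C+\log2$. Outside all these slabs, $|b|/z_n\notin[1/2,2]$. So $|z_n-b|$ is within a factor $2$ of $\max(z_n,|b|)$, and the claim follows.
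\end{proof}

We say that an identity between differentials holds on a definable set if it holds along each definable arc in the set, except at finitely many values of the parameter. By definable selection, arcs in the image of a definable map can be lifted. Such an identity can therefore be checked before the map is applied.

\begin{definition}
A definable set of pairs $(z,q)\in\R^n_+\times\R^n$ is isotropic if $q\cdot d\log z=0$ on it. A definable set of triples $(y,\Delta,v)\in\R^n_+\times\R\times\R^n$ is a gradient set if $d\Delta=v\cdot d\log y$ on it.
\end{definition}

The following proposition says that, in logarithmic scale, an isotropic set lies close to a finite union of sets $V\times V^\perp$. A subspace $V$ is called rational if rational vectors span it, and $\pi_V$ is the orthogonal projection onto $V$.

\begin{proposition}\label{structure}
Let $\Lambda$ be isotropic. There are a finite family $\mathcal V$ of rational subspaces of $\R^n$ and a constant $C$ such that, for every $(z,q)\in\Lambda$ and every $T\ge1$, some $V\in\mathcal V$ satisfies
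$$
\dist(\log z,V)\le CT,\qquad|\pi_Vq|\le e^{-T}|q|.
$$
\end{proposition}
\begin{proof}
We prove the following claim. Given a rational subspace $V\ne\{0\}$ and $A>0$, there are $A'>0$ and finitely many rational subspaces $V'\subsetneq V$ such that, for $(z,q)\in\Lambda$ and $T\ge1$, the conditions
\begin{equation}\label{bad}
\dist(\log z,V)\le AT,\qquad|\pi_Vq|>e^{-T}|q|
\end{equation}
imply $\dist(\log z,V')\le A'T$ for one of them. The proposition follows by starting from $V=\R^n$ and applying the claim at most $n$ times. Since \eqref{bad} persists when $T$ increases, it suffices to prove the claim for all large $T$.

The change $(\log z,q)\mapsto(M\log z,M^{-\top}q)$, with $M\in GL_n(\Q)$, is definable and preserves isotropy. Choose $M$ so that $V$ becomes $\R^d\times\{0\}$, and put $R=e^T$. In the new coordinates, \eqref{bad} implies, for a fixed integer $k$ and some $l\le d$,
\begin{equation}\label{badtwo}
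R^{-k}\le z_i\le R^k\quad(i>d),\qquad|q_l|>R^{-k}|q|.
\end{equation}
We treat each $l$ separately, say $l=1$. Let $Z$ be the definable set of all $(z_1,\dots,z_d,R)$, with $R\ge e$, that can be completed to a pair $(z,q)\in\Lambda$ satisfying \eqref{badtwo}. Select the completion definably.

Fix $(z_2,\dots,z_d,R)$, and let $z_1$ vary in the corresponding fiber of $Z$. The fiber splits into a uniformly bounded number of points and of intervals on which the selected $z_i$ are $C^1$ and monotone. On each such interval, isotropy gives
$$
d\log z_1\le R^k\sum_{i>d}|d\log z_i|,
$$
so its logarithmic length is at most $2nkR^k\log R$. Consider the supremum of $b/a$ over all intervals $[a,b]$ contained in a fiber with a given value of $R$. It is a definable function of $R$, and we have just seen that it is finite and locally bounded. By polynomial growth, it is at most $R^{k'}$ for some $k'$.

The left endpoints of the components of the fibers are given by finitely many positive definable functions $\phi(z_2,\dots,z_d,R)$, which we extend by $1$ to $\R^d_+$. At each point of $Z$ we have $|\log z_1-\log\phi|\le k'T$ for one of them. Apply Lemma \ref{monomial} to these functions. For large $T$, the point $(z_2,\dots,z_d,R)$ avoids the slabs that involve $R$ alone. So either it lies in another slab, or $\log z_1$ is within $CT$ of one of finitely many rational combinations of $\log z_2,\dots,\log z_d$. In both cases
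$$
\Big|\sum_{i\le d}w_i\log z_i\Big|\le CT
$$
for some $w$ in a fixed finite subset of $\Q^d\setminus\{0\}$. We take $V'=V\cap(w,0)^\perp$.
\end{proof}

A first consequence is an inequality of Bochnak--\L ojasiewicz type. It has exponent one, and it requires no compactness.

\begin{lemma}\label{loj}
For every gradient set there are $C,\eps_0>0$ such that $\Delta\le C|v|$ at all its points with $0<\Delta<\eps_0$.
\end{lemma}
\begin{proof}
Apply Proposition \ref{structure} to the isotropic set of pairs $((y,\Delta),(v,-\Delta))$ with $\Delta>0$. In each $V\in\mathcal V$ not contained in $\R^n\times\{0\}$, fix a vector $(a_V,1)$. Fix $T\ge1$ with $e^{-T}|(a_V,1)|\le1/2$ for all of them. When $|\log\Delta|>CT$, the subspace supplied by the proposition is of this kind. Then $|v\cdot a_V-\Delta|\le(|v|+\Delta)/2$, and so $\Delta\le(2|a_V|+1)|v|$.
\end{proof}

\section{An asymptotic theorem}\label{asym}
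We need a class of approximate gradient trajectories that contains the polygon through the points $\log\by_j$, and that is stable under removal of the leading term. The extra coordinates allowed in the definition serve the second purpose. No convexity is involved in this section.

\begin{definition}\label{tame}
Let $\xi:[t_0,\infty)\to\R^m$ be locally Lipschitz, with $|\dot\xi|$ locally bounded away from zero, and suppose that $E(t)=\int_t^\infty|\dot\xi|^2$ is finite. We call $\xi$ a descent curve if there are a gradient set $\Gamma$, in some dimension $n\ge m$, and a constant $C$, with the following property. For almost every large $t$ at which $|\dot\xi|<E^{3/4}$, there is $(y,\Delta,v)\in\Gamma$, with $y=(y',y'')\in\R^m_+\times\R_+^{n-m}$, such that
\begin{equation}\label{approx}
|\log y'-\xi|\le CE^{1/4},\qquad|\Delta-E|\le CE^{5/4},\qquad|v+(\dot\xi,0)|\le CE^{1/4}|\dot\xi|.
\end{equation}
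\end{definition}

\begin{theorem}\label{curves}
For every descent curve there are $0\le r\le m$, pairwise orthogonal nonzero vectors $\alpha_1,\dots,\alpha_r\in\Q^m$, and $c\in\R^m$, such that
$$
\xi(t)=\sum_{i=1}^r\alpha_i\log_it+c+o(1),\qquad tE(t)\to|\alpha_1|^2,
$$
where $\alpha_1$ is read as $0$ if $r=0$.
\end{theorem}
\begin{proof}
Let $W\subset\R^m$ be a linear subspace such that $\dist(\xi(t),W)$ is bounded. We argue by induction on $\dim W$, for all $m$ at once.

\smallskip\noindent\emph{Step 1. A change of parameter.}
Use $s=-\log E$ as the parameter, and put $\omega=d\xi/ds$. The change is locally bi-Lipschitz, and pointwise statements about $\omega$ are meant for almost every large $s$. We have
\begin{equation}\label{clock}
\omega=\frac{E\dot\xi}{|\dot\xi|^2},\qquad\frac{dt}{ds}=|\omega|^2e^s.
\end{equation}
If $|\dot\xi|\ge E^{3/4}$, then $|\omega|\le e^{-s/4}$. At the other times, \eqref{approx} and Lemma \ref{loj} give $|\omega|\le C$. So $\omega$ is bounded, and $\xi=O(s)$.

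Split $v=(v',v'')$ in the same way as $y$. Let $\Lambda\subset\R^{n+1}_+\times\R^{n+1}$ consist of all pairs $(z,0)$, together with the pairs
$$
\big((y',1/\Delta,y''),\ \kappa(v',\Delta,v'')\big),\qquad(y,\Delta,v)\in\Gamma,\quad\Delta>0,\quad\kappa\in\R.
$$
This set is isotropic. To each $s$ we attach a point $(z,q)\in\Lambda$ such that, with the notation $\log z=(\hat\xi,\hat s,\hat\chi)$,
\begin{equation}\label{attached}
(\hat\xi,\hat s)=(\xi,s)+O(e^{-s/4}),\qquad q=(\omega,-|\omega|^2,0)+O(e^{-s/4}).
\end{equation}
When $|\dot\xi|\ge E^{3/4}$ we take $\log z=(\xi,s,0)$ and $q=0$. Otherwise we use \eqref{approx}, with $\kappa=-E/|\dot\xi|^2$.

Apply Proposition \ref{structure} to $\Lambda$, and project the resulting subspaces onto the first $m+1$ coordinates. Unit vectors of the projected subspaces have preimages of bounded norm in the original ones. We thus obtain a finite family $\mathcal V$ of rational subspaces of $\R^{m+1}$ such that, whenever $1\le T\le s/4$, some $V\in\mathcal V$ satisfies
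\begin{equation}\label{key}
\dist\big((\xi,s),V\big)\le C_0T,\qquad\big|\pi_V(\omega,-|\omega|^2)\big|\le C_0e^{-T}.
\end{equation}

\smallskip\noindent\emph{Step 2. The quotient $\beta=\xi/s$ has a rational limit.}
Taking $T=\log s$ in \eqref{key}, we find $\omega\cdot\xi-|\omega|^2s=O(\log s)$. That is, $\omega\cdot(\omega-\beta)=O(s^{-1}\log s)$. Since $d\beta/ds=(\omega-\beta)/s$,
$$
\frac12\frac d{ds}|\beta|^2=-\frac{|\omega-\beta|^2}s+O\Big(\frac{\log s}{s^2}\Big).
$$
It follows that $\int^\infty|\omega-\beta|^2\,ds/s<\infty$.

Suppose $\beta(s_i)\to b$ with $s_i\to\infty$. By the Cauchy--Schwarz inequality, $\beta\to b$ uniformly on the intervals $[s_i,2s_i]$. These intervals contain points, at which \eqref{key} is available, along which $\omega-\beta\to0$. Apply \eqref{key} there with $T=\log s$, and pass to a subsequence on which $V$ is fixed. In the limit,
$$
(b,1)\in V,\qquad(b,-|b|^2)\perp V.
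$$
This says that $b$ is the point of least norm in the rational affine space $\{a:(a,1)\in V\}$. So $b$ belongs to a finite subset of $\Q^m$. The cluster set of the bounded continuous curve $\beta$ is connected. Hence $\beta$ converges to some $\alpha\in\Q^m$, and clearly $\alpha\in W$.

\smallskip\noindent\emph{Step 3. An exponential estimate.}
Choose $\gamma\in(0,1/4]$ so small that $\dist((\alpha,1),V)>2C_0\gamma$ for all $V\in\mathcal V$ that do not contain $(\alpha,1)$. For $T=\gamma s$ and large $s$, the subspace in \eqref{key} must contain $(\alpha,1)$. Therefore
\begin{equation}\label{sphere}
\omega\cdot\alpha-|\omega|^2=O(e^{-\gamma s}).
\end{equation}
If $\alpha=0$, then $\omega$ is integrable, so $\xi$ converges. Also $tE=te^{-s}\to0$ by \eqref{clock}. The theorem then holds with $r=0$. This covers the case $\dim W=0$. From now on, $\alpha\ne0$.

\smallskip\noindent\emph{Step 4. A potential for the remainder.}
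Put $\eta=\xi-\alpha s$ and $P=\alpha\cdot\eta$, so that $P=o(s)$. By \eqref{sphere},
\begin{equation}\label{dP}
\frac{dP}{ds}=\alpha\cdot(\omega-\alpha)=-\Big|\frac{d\eta}{ds}\Big|^2+O(e^{-\gamma s}).
\end{equation}
Thus $P$ has a limit $P_\infty\in[-\infty,\infty)$.

On $\Lambda$, define $\hat\eta=\hat\xi-\alpha\hat s$ and $\hat P=\alpha\cdot\hat\eta$. Because $\alpha$ is rational, $e^{\hat\eta}$ and $e^{\hat P}$ are definable functions of $z$. Split $q=(q_1,q_2,q_3)$ in the same way as $\log z$. Isotropy reads
$$
q_1\cdot d\hat\eta+(q_2+q_1\cdot\alpha)\,d\hat s+q_3\cdot d\hat\chi=0.
$$
Hence, on $\Lambda$,
\begin{equation}\label{newform}
d\hat P=p\cdot d(\hat\eta,\hat s,\hat\chi),\qquad p=(p_1,p_2,p_3)=(\alpha-q_1,\,-q_2-q_1\cdot\alpha,\,-q_3).
\end{equation}
At the point attached to $s$, \eqref{attached} and \eqref{sphere} give
\begin{equation}\label{newapprox}
(\hat\eta,\hat s,\hat P)=(\eta,s,P)+O(e^{-\gamma s}),\qquad p=(-d\eta/ds,0,0)+O(e^{-\gamma s}).
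\end{equation}

By \eqref{newform}, the triples $(e^{(\hat\eta,\hat s,\hat\chi)},e^{\hat P},e^{\hat P}p)$ form a gradient set. Lemma \ref{loj} shows that $|p|\ge c>0$ when $\hat P$ is sufficiently negative. If $P_\infty=-\infty$, then \eqref{dP} and \eqref{newapprox} would give $dP/ds\le-c^2/2$ for large $s$, contradicting $P=o(s)$. So $P_\infty$ is finite, and
\begin{equation}\label{tail}
P-P_\infty=\int_s^\infty\Big|\frac{d\eta}{ds}\Big|^2+O(e^{-\gamma s}).
\end{equation}
In particular, $|\omega|^2-|\alpha|^2=dP/ds+O(e^{-\gamma s})$ is absolutely integrable. Integrating \eqref{clock}, we obtain by dominated convergence
\begin{equation}\label{time}
tE=te^{-s}\to|\alpha|^2,\qquad s=\log t-\log|\alpha|^2+o(1).
\end{equation}

\smallskip\noindent\emph{Step 5. The remainder is again a descent curve.}
The errors in \eqref{newapprox} and \eqref{tail} are absolute, while \eqref{approx} asks for relative ones. We convert them by adding a slowly decaying coordinate. Fix a rational $\eps\in(0,\gamma/4]$, let $\zeta=e^{-\eps s}$, and consider the curve $\tilde\xi(s)=(\eta,\zeta)\in\R^{m+1}$, with $s$ as its time. Then
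\begin{equation}\label{floor}
\Big|\frac{d\tilde\xi}{ds}\Big|\ge\eps e^{-\eps s},\qquad
\tilde E(s)=\int_s^\infty\Big|\frac{d\eta}{ds}\Big|^2+\frac\eps2\zeta^2\ge\frac\eps2e^{-2\eps s}.
\end{equation}
On the part of $\Lambda$ where $\hat s\ge0$ and $|\hat P-P_\infty|\le1$, put $\hat\zeta=e^{-\eps\hat s}$, and form the triples
$$
\Big(e^{(\hat\eta,\hat\zeta,\hat s,\hat\chi)},\quad\hat P-P_\infty+\frac\eps2\hat\zeta^2,\quad(p_1,\eps\hat\zeta,p_2,p_3)\Big).
$$
They form a definable set, since $e^{\hat\zeta}$ and $\hat P$ require $\exp$ and $\log$ only on compact intervals. By \eqref{newform} it is a gradient set. By \eqref{newapprox} and \eqref{tail}, the three left-hand sides of \eqref{approx}, written for $\tilde\xi$, are $O(e^{-\gamma s})$. By \eqref{floor}, the three right-hand sides are at least $ce^{-5\eps s/2}$. So $\tilde\xi$ is a descent curve.

Since $P$ is bounded, $\tilde\xi$ stays within bounded distance of $\tilde W=(W\cap\alpha^\perp)\times\{0\}$, which has dimension $\dim W-1$. By induction,
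$$
\tilde\xi(s)=\sum_i\tilde\alpha_i\log_is+\tilde c+o(1),
$$
with pairwise orthogonal nonzero rational vectors $\tilde\alpha_i$. These necessarily lie in $\tilde W$. By \eqref{time}, $\log_is=\log_{i+1}t+o(1)$ for $i\ge1$. Substituting in $\xi=\alpha s+\eta$ gives the expansion, with $\alpha_1=\alpha$. Orthogonality implies $r\le m$.
\end{proof}

\section{The multipliers and the rate}
We return to the algorithm, under the hypotheses of Theorem \ref{main}. For $B\subset\R^N$, put
$$
D_B(\by)=f^*-\inf_{\bx\in B}\big(f(\bx)+\by\cdot\bg(\bx)\big),\qquad
\Gamma_B=\{(\by,D_B(\by),\by\sigma):\by\in\R^m_+,\ \sigma\in\partial D_B(\by)\},
$$
where $\partial$ is the convex subdifferential. The set $\Gamma_B$ is definable if the data are semialgebraic and $B=\R^N$, or if they are analytic and $B$ is a closed ball. It is then a gradient set. Indeed, along an arc in $\Gamma_B$, the function $\tau\mapsto D_B(\by(\tau))-\sigma(\tau_0)\cdot\by(\tau)$ has a minimum at $\tau_0$, so its derivative there vanishes.

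In the analytic case we do not know yet that the $\bx_j$ stay in a ball. We shall use the following property, a form of what Rockafellar \cite{Ro2} calls faithful convexity.
\begin{enumerate}
\item[(F)] If a convex analytic function on $\R^N$ is constant on a nonempty convex set $X$, then it is invariant under all translations parallel to the affine hull of $X$.
\end{enumerate}
In fact, it is constant on that hull by analyticity, and a finite convex function that is constant on a line is constant on every parallel line \cite[Section 8]{Ro}.

\begin{lemma}\label{lojrun}
For large $j$, $D_j\le C|v_j|$.
\end{lemma}
\begin{proof}
For semialgebraic data, $(\by_j,D_j,v_j)\in\Gamma_{\R^N}$ by \eqref{subgr}, and Lemma \ref{loj} applies.

Let the data be analytic. Suppose that along a subsequence, to which we restrict ourselves, $D_j>0$ and $v_j=o(D_j)$. We may assume that each quotient $y_j^{(k)}/D_j$ has a limit in $[0,\infty]$. Let $S$ be the set of indices for which this limit is not zero. Then $g_k(\bx_j)=-v_j^{(k)}/y_j^{(k)}\to0$ for $k\in S$. Also $f^*-f(\bx_j)=(1+o(1))D_j$, by \eqref{value}.

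We first replace $\bx_j$ by a bounded sequence. Let
$$
X=\{\bx:f(\bx)\le f^*,\ g_k(\bx)\le0\hbox{ for }k\in S\}\supset X^*.
$$
For $\bx\in X$ we have $f^*-f(\bx)\le D_j+\sum_{k\notin S}y_j^{(k)}g_k(\bx)\to0$. Thus $f=f^*$ on $X$. Take $\bx'$ in the relative interior of $X$, let $\bx'+W$ be the affine hull of $X$, and put $S_0=\{k\in S:g_k(\bx')=0\}$. For $k\in S_0$, the function $g_k$ attains its maximum over $X$ at $\bx'$, so it vanishes on $X$. By (F), $f$ and these $g_k$ are invariant under $W$.

Let $\Psi$ be the maximum of $f-f^*$ and the $g_k$ with $k\in S_0$. The convex set $\{\Psi\le0\}$ coincides with $X$ near $\bx'$, so it is contained in $\bx'+W$. Hence, on $\bx'+W^\perp$, the convex function $\Psi$ has the unique minimizer $\bx'$, with value $0$. Let $\hat\bx_j$ be the orthogonal projection of $\bx_j$ onto $\bx'+W^\perp$. Since $\Psi(\hat\bx_j)=\Psi(\bx_j)\to0$, we get $\hat\bx_j\to\bx'$.

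We have $y_j^{(k)}g_k(\hat\bx_j)=o(D_j)$ for $k\in S_0$, by invariance, and for $k\notin S$, by the definition of $S$. As $\bx_j$ minimizes $f+\by_j\cdot\bg$ and $f(\hat\bx_j)=f(\bx_j)$,
$$
0\le\by_j\cdot\big(\bg(\hat\bx_j)-\bg(\bx_j)\big)=\sum_{k\in S\setminus S_0}y_j^{(k)}g_k(\hat\bx_j)+o(D_j).
$$
Each term of the sum would be at most $-cD_j$. So $S=S_0$, and $\by_j\bg(\hat\bx_j)=o(D_j)$.

Let $B$ be a closed ball containing all $\hat\bx_j$. Testing with $\hat\bx_j$, we see that $D_B(\by)\ge(1-o(1))D_j$ uniformly on the set $|\log(\by/\by_j)|\le1$. On the other hand, $D_B(\by_j)\le D_j$. So, for fixed $\eps>0$ and large $j$, the function
$$
D_B(\by)+\eps D_j|\log(\by/\by_j)|^2
$$
attains its minimum over that set at an interior point. The optimality condition there provides $(\by,\Delta,v)\in\Gamma_B$ with $D_j/2\le\Delta\le D_j$ and $|v|\le2\eps D_j$. For small $\eps$ this contradicts Lemma \ref{loj}.
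\end{proof}

\begin{lemma}\label{bounded}
We have $D_j=O(1/j)$ and $|u_j|=O(1/j)$, and the sequence $\bx_j$ is bounded.
\end{lemma}
\begin{proof}
By \eqref{twosided} and Lemma \ref{lojrun}, $D_{j-1}-D_j\ge cD_j^2$ for large $j$. As long as $D_j>0$, the increments of $1/D_j$ are therefore bounded below by a positive constant, as one sees by distinguishing whether $D_j\ge D_{j-1}/2$ or not. So $D_j=O(1/j)$.

Suppose that $j$ is large and $|u_j|\ge4/j$, and let $n=\lceil1/|u_j|\rceil\le j/2$. By \eqref{speed}, $1/|u_{i-1}|\le1/|u_i|+C$ for $j/2<i\le j$. Hence $|u_i|\ge|u_j|/(1+C)$ for $j-n<i\le j$. Summing \eqref{twosided} over these $i$, we get $D_{j-n}\ge cn|u_j|^2\ge c|u_j|$. So $|u_j|\le C/j$ in all cases.

Finally, $\bg(\bx_j)=-v_j/\by_j$ is bounded by Lemma \ref{gap}, and $f(\bx_j)\to f^*$. By \eqref{growth}, $\bx_j$ is bounded.
\end{proof}

\begin{proof}[Proof of parts (a), (b) and (d) of Theorem \ref{main}]
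(a) Take $B=\R^N$ for semialgebraic data, and a closed ball containing all $\bx_j$ for analytic data. Then $(\by_j,D_j,v_j)\in\Gamma_B$ for every $j$.

If $u_j=0$ for infinitely many $j$, then \eqref{speed} shows that $\by_j$ is eventually constant. In this case (a) holds with $r=0$, and $E_j=0$ for large $j$. Otherwise, let $\xi(t)$ be the piecewise linear curve with $\xi(j)=\log\by_j$, for large $t$. On $(j-1,j)$ we have $\dot\xi=u_j$ and $E(t)=E_j+O(|u_j|^2)$. If $|u_j|<E(t)^{3/4}$, then Lemma \ref{steps} and \eqref{energy} give
$$
|\log\by_j-\xi|\le E^{3/4},\qquad|D_j-E|\le CE^{3/2},\qquad|v_j+\dot\xi|\le CE^{3/4}|\dot\xi|.
$$
So $\xi$ is a descent curve, and Theorem \ref{curves} gives (a). In both cases $jE_j\to|\alpha|^2$.

(b) By \eqref{energy} and Lemma \ref{bounded}, $jD_j\to|\alpha|^2$. The main point is that the expansion can be differenced, that is, $ju_j\to\alpha$. Let $\overline u$ be a cluster point of the bounded sequence $ju_j$. Along the corresponding subsequence, $jv_j\to-\overline u$.

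Fix $\lambda>0$, and use \eqref{subgr} with $\by=\by_{\lfloor\lambda j\rfloor}$. Multiplying by $j$ and using (a), we obtain in the limit
$$
|\alpha|^2(\lambda^{-1}-1)\ge-\sum_k\overline u^{(k)}\big(\lambda^{\alpha^{(k)}}-1\big).
$$
Both sides vanish at $\lambda=1$, so their derivatives agree there. This gives $\overline u\cdot\alpha=|\alpha|^2$.

Now fix $\lambda<1$. By \eqref{speed} and $|u_i|=O(1/i)$, we have $|u_i|\ge(1-o(1))\lambda^C|u_j|$ for $\lambda j\le i\le j$, with $C$ independent of $\lambda$. Therefore
$$
|\alpha|^2(\lambda^{-1}-1)=\lim_jj\big(E_{\lceil\lambda j\rceil}-E_j\big)\ge(1-\lambda)\lambda^{2C}|\overline u|^2.
$$
Dividing by $1-\lambda$ and letting $\lambda\to1$ gives $|\overline u|\le|\alpha|$. Together with $\overline u\cdot\alpha=|\alpha|^2$, this forces $\overline u=\alpha$.

Thus $j\by_j\bg(\bx_j)=-jv_j\to\alpha$, and the limit for the cost follows from \eqref{value}. If $\alpha^{(k)}<0$, then $g_k(\bx_j)<0$ for large $j$. If $\alpha^{(k)}\ge0$, then by (a) the quotient $1/y_j^{(k)}$ is at most a power of $\log j$. This gives the bound on $g_k(\bx_j)$.

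(d) Testing the infimum in $D$ with a strictly feasible point shows that the sublevel sets of $D$ in $\{\by\ge\bcero\}$ are bounded. So $\by_j$ is bounded. By (a), it converges and $\alpha\le0$. Since $D$ is lower semicontinuous, it vanishes at the limit.

Fix $A>|\alpha|^2$. For large $j$ we have $M_k(A/j)\ge y_j^{(k)}=j^{\alpha^{(k)}+o(1)}$. If $\alpha^{(k)}=0$, the matching upper bound follows from boundedness. Suppose $\alpha^{(k)}<0$, and let $\by\ge\bcero$ satisfy $D(\by)\le A/j$. By \eqref{subgr},
$$
\sum_ljv_j^{(l)}\,y^{(l)}/y_j^{(l)}\le C.
$$
For large $j$ the terms with $\alpha^{(l)}<0$ are nonnegative, while those with $\alpha^{(l)}=0$ are at most $j^{o(1)}$ in absolute value, uniformly in $\by$. As $jv_j^{(k)}\to-\alpha^{(k)}>0$, we get $M_k(A/j)\le j^{\alpha^{(k)}+o(1)}$. The monotonicity of $M_k$ completes the proof.
\end{proof}

\section{The case of multiple minimizers}\label{multiple}
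It remains to see how the algorithm chooses among the solutions.

\begin{proof}[Proof of part (c) of Theorem \ref{main}]
The sequence $\bx_j$ is bounded, and by (b) its cluster points are feasible and optimal. So $\dist(\bx_j,X^*)\to0$, and $g_k(\bx_j)\to0$ for $k\notin I$.

Let $\bx^\circ$ be in the relative interior of $X^*$. Then $g_k(\bx^\circ)<0$ for all $k\in I$, and $D_j\ge-\by_j\cdot\bg(\bx^\circ)$. With Lemmas \ref{gap} and \ref{bounded}, this gives
$$
c\le jy_j^{(k)}\le C,\qquad k\in I.
$$
In view of \eqref{expansion}, we must have $\alpha^{(k)}=-1$, and $jy_j^{(k)}$ converges to some $\mu_k\in(0,\infty)$. By (b), $g_k(\bx_j)\to-1/\mu_k<0$.

Assume now that the data are analytic, and let $\bx^\circ+W$ be the affine hull of $X^*$. By (F), the gradients of $f$ and of the $g_k$ with $k\notin I$ are orthogonal to $W$ everywhere. Since $\bx_j$ is a critical point of $f+\by_j\cdot\bg$,
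$$
\sum_{k\in I}jy_j^{(k)}\nabla g_k(\bx_j)\perp W.
$$
At any cluster point $\overline\bx$ this becomes $\sum_{k\in I}\nabla g_k(\overline\bx)/g_k(\overline\bx)\perp W$. Hence $\overline\bx$ maximizes the concave function $\sum_{k\in I}\log(-g_k)$ over $X^*$.

Suppose there were two distinct maximizers. On the segment joining them the sum is constant, so each of its concave terms is affine. For $k\in I$, the function $-g_k$ is then both concave and the exponential of an affine function, and so it is constant on the segment. The same is true of $f$ and of the other $g_k$. By (F), $X^*$ contains a line, which is absurd. So the analytic center is unique, and it is the only cluster point of $\bx_j$.
\end{proof}

Property (F) also justifies our remark on hypothesis (3). Suppose that an analytic convex program is feasible, and that $\bx_1$ exists. If $f$ and all $g_k$ are nonincreasing in some direction, then by minimality they are constant on the ray from $\bx_1$ in that direction. By (F), they are invariant in that direction. On the orthogonal complement of all such directions the data have no common direction of recession, so (3) holds there. In this sense, Theorem \ref{main} covers every feasible analytic convex program on which the algorithm can be run.

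\section{Some examples}\label{examples}
For $\theta\in\R$, consider the exponential method in which the penalty parameter is the power $\theta$ of the multiplier:
\begin{equation}\label{theta}
\bx_j\hbox{ minimizes }f+\by_{j-1}^{1-\theta}\cdot\exp\big(\by_{j-1}^\theta\bg\big),\qquad\by_j=\by_{j-1}\exp\big(\by_{j-1}^\theta\bg(\bx_j)\big).
\end{equation}
The rules $\theta=0$ and $\theta=-1$ are those of \cite{TB}, and $\theta=1$ is that of \cite{Pe}.

\begin{proposition}
If $\theta\ne1$, there is a convex polynomial program in one variable, with a unique solution, for which \eqref{theta} gives $j|f(\bx_j)-f^*|\to\infty$. If $\theta<1$, then for each $\eps>0$ there is one with $|f(\bx_j)-f^*|\ge cj^{-\eps}$.
\end{proposition}
\begin{proof}
For $\theta<1$, take $f=x$ and $g=x^{2p}/(2p)$. Put $a=1/(2p-1)$ and $b=1+a-\theta$. Stationarity gives $x_j=-y_j^{-a}$. The sequence $y_j$ increases, and $\log(y_j/y_{j-1})\le y_{j-1}^{-b}$. So $y_j^b$ has bounded increments, and $|f(x_j)|\ge cj^{-a/b}$. The exponent $a/b$ is less than $1$, and tends to $0$ as $p\to\infty$.

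For $\theta>1$, take $f=x^2/2$ and $g=x$. Now $x_j=-y_j$, the sequence $y_j$ decreases, and $\log(y_{j-1}/y_j)\le y_{j-1}^{1+\theta}$. So $y_j^{-1-\theta}$ has bounded increments, and $f(x_j)\ge cj^{-2/(1+\theta)}$.
\end{proof}

We return to the algorithm of the Introduction. Logarithms appear in very small programs, even strictly feasible ones. Consider
$$
\hbox{Minimize in }(x,z)\in\R^2:\quad z\quad\hbox{subject to}\quad2x\le0,\quad x^2-z\le0,\quad-z\le0.
$$
Here $D$ is finite only when $y^{(2)}+y^{(3)}=1$, and there it equals $(y^{(1)})^2/y^{(2)}$ if $y^{(2)}>0$. By (d) and (b), $\alpha=(-1/2,0,0)$ and $D_j\sim1/(4j)$. By the first formula in the proof of Lemma \ref{gap}, the increments of $1/y_j^{(3)}-1/y_j^{(2)}$ equal $x_j^2=D_j/y_j^{(2)}$, up to summable errors. It follows that
$$
y_j^{(1)}\sim\frac1{2\sqrt j},\qquad y_j^{(2)}\to1,\qquad y_j^{(3)}\sim\frac4{\log j}.
$$

Our last construction is modeled on the flows on graphs studied in \cite{HKKP}.

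\begin{proposition}
For every $r\ge1$ there is a program satisfying the hypotheses of Theorem \ref{main}, with $2^r$ linear or convex quadratic constraints, for which \eqref{expansion} has exactly $r$ logarithmic terms from every starting point.
\end{proposition}
\begin{proof}
Index the constraints by the words $\sigma\in\{0,1\}^r$. An edge of level $i\in\{1,\dots,r\}$ is a pair $e=(a,b)=(0^i\tau,1^i\tau)$, with $\tau\in\{0,1\}^{r-i}$. Take one variable $x_e$ for each edge, and put
$$
f=0,\qquad g_\sigma=\sum_{e=(\sigma,b)}2x_e+\sum_{e=(a,\sigma)}x_e^2.
$$
When $\sigma_1=1$ only the second sum is present, so $X^*=\{\bcero\}$. Let $\nu_e$ be the vector with entry $2$ at $a$, entry $-1$ at $b$, and zeros elsewhere. The Lagrangian is minimized at $x_e=-y^{(a)}/y^{(b)}$, whence $v_j=\sum_e\exp(\nu_e\cdot\log\by_j)\,\nu_e$. Since $u_j=-v_j+O(j^{-2})$,
$$
\log\by_j=-\sum_eS_e(j)\,\nu_e+O(1),\qquad S_e(j)=\sum_{l\le j}\exp(\nu_e\cdot\log\by_l).
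$$

By induction on $i$, the vectors orthogonal to all $\nu_e$ of level at most $i$ are those of the form $2^{\sigma_1}\chi(\sigma_{i+1},\dots,\sigma_r)$. Counting dimensions, we see that the $\nu_e$ are linearly independent. Define
$$
\beta_1^{(\sigma)}=(3\sigma_1-2)/5,\qquad\beta_i^{(\sigma)}=2^{\sigma_1}(2\sigma_i-1)/4\quad(2\le i\le r).
$$
Then $\nu_e\cdot\beta_i$ is $-1$ if $e$ has level at least $i$, and is $0$ otherwise. Also $\beta_i$ is orthogonal to all vectors $2^{\sigma_1}\chi(\sigma_{i+1},\dots,\sigma_r)$. So $\beta_i=-\sum_e\lambda_{ie}\nu_e$, with $\lambda_{ie}=0$ for edges of level above $i$.

For an edge $e$ of level $i$ with suffix $\tau$, pair this identity with the vector equal to $2^{\sigma_1}$ on the words ending in $0\tau$, and to $0$ elsewhere. That vector has negative product with $\beta_i$, product $2$ with $\nu_e$, and product $0$ with the vectors of the other edges of level at most $i$. Hence $\lambda_{ie}>0$. For every edge, the increments of $\tilde S_e(j)=\sum_i\lambda_{ie}\log_ij$ are therefore eventually positive and comparable to $\exp(\nu_e\cdot\sum_i\beta_i\log_ij)$.

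It suffices to show that
$$
\delta_j=\log\by_j-\sum_{i=1}^r\beta_i\log_ij=-\sum_e\big(S_e(j)-\tilde S_e(j)\big)\nu_e+O(1)
$$
is bounded. If it is not, then by \eqref{expansion} we have $\delta_j/\log_pj\to\beta\ne0$ for some $p$. By independence, $(S_e-\tilde S_e)/\log_pj$ has a limit $\kappa_e$, and $\beta=-\sum_e\kappa_e\nu_e$. The ratio of the increments of $S_e$ and $\tilde S_e$ is comparable to $\exp(\nu_e\cdot\delta_j)$. So $\nu_e\cdot\beta>0$ implies $\kappa_e\ge0$, and $\nu_e\cdot\beta<0$ implies $\kappa_e\le0$. Then $|\beta|^2=-\sum_e\kappa_e\,\nu_e\cdot\beta\le0$, a contradiction.
\end{proof}

\end{document}
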